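# THE PRICE OF A GLOBAL FIT IN LOCAL MINIMAX LEARNING OF LINEAR FUNCTIONS: SHARP WORST CASE BOUNDS UNDER MOMENT ASSUMPTIONS, WITH APPLICATIONS TO LASSO REGRESSION

Claude

*Autonomous unpublished manuscript*

Local minimax learning estimates a linear function at one query at a time, using side information (context) which confines the coefficients to a symmetric convex set. We ask how much is lost if a single linear function, computed in any way from the $k$ observations, must serve every query. When only a bound on the covariance of the mean zero noise is known, the worst case factor lost in mean squared error is of exact order $k/\log^2k$. Bounding any fixed higher moment of the noise does not change this order. If the fit may exceed the context by a factor $\lambda\ge1$ in root mean square, the order is $k/\log^2(2\min\{\lambda,k\})$. The upper bounds hold for every design and every symmetric convex context. The lower bounds hold already for the $\ell_1$ constraint of the lasso, with dependent noise and quasi-polynomially many variables, and polynomially many variables can force a loss of $k^{1-\epsilon}$. For the $\ell_1$ constraint in $d$ variables with sub-Gaussian noise the loss is only $O(\sqrt{k\log 2d})$, and a loss of order $\sqrt k$ can be unavoidable.

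CONTENTS

I. Introduction and Summary
II. Global Fits and Their Price
III. A Global Fit from Local Estimators Averaged over Many Scales
IV. Lasso Problems on which Every Global Fit Loses; the Sharp Order
V. Sub-Gaussian Noise and the Two Class Problem
VI. Remarks on Independent Noise, Dimension and Computation

## I. Introduction and Summary

Jones [8] estimates a function at a query by the affine combination of the responses with least worst case mean squared error. The worst case is over all functions obeying the context and all mean zero noises obeying a covariance bound. The weights are computed afresh for each query.

For two exact models this local procedure turns out to be a global one. A bound on the oscillation of a linear function over a ball leads to ridge regression, and a bound on a reproducing kernel norm leads to Tikhonov regularization [8, Theorems II and VI]. A bound on the oscillation over a box is the constraint of the lasso, but here the local estimator is not the lasso [8, Theorem IV]. Jones argues that the local estimator is the right one, and gives an example with two observations in which its error is $1/2$ against $11/16$ for the constrained fit.

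This leaves open whether some other linear function, perhaps a debiased lasso, would do about as well as the local estimators at all queries together. The matter arises whenever a coefficient vector must be reported before the queries are known. We call any rule for choosing one linear function from the data a *global fit*. Its *price* is the largest ratio, over the queries, of its worst case mean squared error to the local minimax bound. The fit may be nonlinear in the responses and may violate the context.

With $k$ observations, constrained least squares has price $O(k)$. We show that this bound can always be improved by a factor $\log^2k$, and in general by no more:

$$\sup_{\text{design, context}}\ \ \inf_{\text{global fits}}\ \text{price}\ \asymp\ \frac{k}{\log^2k}.$$

The improvement is bought by leaving the context, and Theorem III gives the exact rate of exchange. The lower bound holds in the box setting of [8, Theorem IV], with all predictors and queries inside the box. So for suitable designs in high dimensions, no choice of coefficients comes within a factor of order $k/\log^2k$ of the local estimator at every query.

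The upper bound (Section III) comes from averaging local estimators over about $\log k$ bias-variance trade-offs. The average is nearly linear in the query, although its terms need not be. The lower bound (Section IV) uses designs built from the lines and flats of a vector space over a finite field. It survives a bound on any fixed moment of the noise. It fails for sub-Gaussian noise, where a debiased lasso achieves a price of about $\sqrt k$ (Section V).

Throughout, $c$ and $C$ are positive absolute constants, $|\cdot|$ is Euclidean length, and $\|\cdot\|_2$ is the root mean square of a random variable. Logarithms are natural unless a base is shown.

## II. Global Fits and Their Price

### A. Statement of Problem

We observe
$$Y=Xa+N\in R^k,\qquad a\in A,$$
where the design $X$ is known and the context $A$ is closed, convex and symmetric about $0$. A query is a vector $x$, and the quantity to be estimated is $x\cdot a$. The linear model is assumed to be exact.

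Multiplying the data by the inverse square root of the covariance bound, we take that bound to be the identity. For $2\le p<\infty$ let $\mathcal N_p$ be the class of mean zero noise laws with
$$E|u\cdot N|^p\le|u|^p\quad\text{for all }u.$$
Thus $\mathcal N_2$ is the class used in the theorems of [8]. Let $\mathcal G$ be the class with $E\exp(u\cdot N)\le\exp(|u|^2/2)$ for all $u$. All these classes lie in $\mathcal N_2$, so $E|N|^2\le k$ in each.

Put $h(v)=\sup_{a\in A}v\cdot a$. Over $\mathcal N_2$ the estimator $w\cdot Y$ has worst case variance $|w|^2$ and worst case bias $h(x-X^tw)$. The local complexity of [8] is therefore

$$\mathcal L(x)=\inf_w\ \{\,|w|^2+h(x-X^tw)^2\,\}.\tag{1}$$

A global fit is a Borel function $\hat a=\hat a(Y)$ with values in the coefficient space. Its **price** over a noise class is the least $P$ such that

$$E\,(x\cdot\hat a-x\cdot a)^2\le P\,\mathcal L(x)\tag{2}$$

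for all queries $x$, all $a\in A$ and all noise laws in the class. Its **overshoot** is the least $\lambda$ such that always $E\|\hat a\|_A^2\le\lambda^2$, where $\|a\|_A=\inf\{t>0:a\in tA\}$. A fit which obeys the context has overshoot at most $1$.

By a **box problem** we mean the exact case of [8, Theorem IV]. The target $a_0+a\cdot x$ has oscillation at most $2M$ on a rectangle $V\subset R^d$ which contains the predictors, and the queries are the points of $V$. After rescaling the coordinates, the context says that $|a|_1\le1$ and $a_0$ is arbitrary. Then (1) becomes

$$\mathcal L(x)=\min_{\sum w_j=1}\Big\{|w|^2+\Big|x-\sum_jw_jx_j\Big|_\infty^2\Big\}.\tag{3}$$

### B. Review of Related Results

For a single query and standard normal noise, Donoho [3] showed that (1) is at most $1.25$ times the minimax risk over all estimators. So for $\mathcal N_2$ the price hardly changes if nonlinear local estimators are admitted. Foucart and Paouris [4] prove near optimality of linear estimators of one functional under log-concave noise.

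The closest earlier question is that of Bickel and Ritov [1]. They show that a rate optimal density estimate cannot be plugged efficiently into the expectations of all bounded functions, although this is possible for smaller families. Their results are asymptotic, and do not compare each functional with its own finite sample bound.

The polyhedral estimates of Juditsky and Nemirovski [9] fit one signal to estimates of finitely many linear forms, at a cost which grows with the number of forms. The last step in Section III is a fit of that kind, but to all forms at once. Derumigny and Schmidt-Hieber [2] show that small bias forces large variance in sparse Gaussian models, and we use that mechanism in Section V. Under moment assumptions alone we know of no earlier general bound for (2) better than the elementary $O(k)$.

### C. A Reduction

Say that a fit has *bounds* $(\alpha_1,\alpha_2)$ if, for all $a\in A$, all noise laws in the class and all $u,v$,
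$$\|u\cdot X(\hat a-a)\|_2\le\alpha_1|u|,\qquad\|v\cdot(\hat a-a)\|_2\le\alpha_2\,h(v).$$
Write $A=A_0+S$, where $S$ is a subspace and $A_0$ is compact, convex and symmetric. Let $\Pi$ be the orthogonal projection onto $(XS)^\perp$.

**Lemma I.** A fit with bounds $(\alpha_1,\alpha_2)$ has price at most $\alpha_1^2+\alpha_2^2$. If the problem $(\Pi X,A_0)$ has a fit with bounds $(\alpha_1,\alpha_2)$, then $(X,A)$ has one with bounds $(\alpha_1+1,\alpha_2)$ and no larger overshoot.

*proof of Lemma I:* For $x=X^tw+v$ the root mean square error is at most $\alpha_1|w|+\alpha_2h(v)$. The Cauchy-Schwarz inequality and (1) give the first claim.

For the second, write $a=a'+s$ with $a'\in A_0$ and $s\in S$. Then $\Pi Y=\Pi Xa'+\Pi N$, and $\Pi N$ lies in the same noise class as $N$. Let $\hat a'$ be the given fit applied to $\Pi Y$. Choose a linear map $T:R^k\to S$ with $XT=I-\Pi$, and put $\hat a=\hat a'+T(Y-X\hat a')$. Then
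$$X(\hat a-a)=\Pi X(\hat a'-a')+(I-\Pi)N.$$
If $h(v)<\infty$ then $v\perp S$, so $v\cdot(\hat a-a)=v\cdot(\hat a'-a')$. Finally $\|\hat a\|_A\le\|\hat a'\|_{A_0}$. **QED**

For compact $A$, least squares constrained to $A$ satisfies $|X(\hat a-a)|\le|N|$, so it has bounds $(\sqrt k,2)$. Every problem therefore has a fit with overshoot at most $1$ and price $O(k)$.

## III. A Global Fit from Local Estimators Averaged over Many Scales

Suppose for now that $A$ is compact. Put $Z=XA$ and $h_Z(u)=\max_{z\in Z}u\cdot z$. Fix an integer $J\ge1$. For $1\le j\le J$ let $\mu_j=2^{j-1}/\sqrt k$, and let $w_j(u)$ be the point of $\mu_jZ$ nearest to $u$.

The vector $w_j(u)$ also minimizes $\frac12|w|^2+\mu_jh_Z(u-w)$. So $w_j(u)\cdot Y$ is a local estimator of $u\cdot Xa$, and $j$ determines how its bias is traded against its variance. Define
$$\bar w(u)=\frac1J\sum_{j=1}^Jw_j(u).$$
This map is continuous and odd, and $|\bar w(u)|\le|u|$.

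The next lemma says that $\bar w$ nearly preserves linear relations. Summing optimal decompositions over geometric scales to obtain a nearly linear map is an idea from interpolation theory. See Jawerth, Rochberg and Weiss [7], and the earlier quasi-linear maps of Kalton and Peck [10]. We prove the form we need.

**Lemma II.** If $|u|\le1$ then $h_Z(u-\bar w(u))\le\sqrt k/J$. If $U$ is a random vector with $|U|\le1$ and mean $g$, then
$$|E\,\bar w(U)|\le\frac{\sqrt3}{J}\,\big(1+\mu_Jh_Z(g)\big).$$

*proof of Lemma II:* Write $w_j=w_j(u)$ and $w_0=0$. Since $w_j$ is a nearest point, $(u-w_j)\cdot w_j=\mu_jh_Z(u-w_j)$. Since $w_{j-1}\in\frac12\mu_jZ$,
$$|u-w_{j-1}|^2\ \ge\ |u-w_j|^2+2(u-w_j)\cdot(w_j-w_{j-1})\ \ge\ |u-w_j|^2+\mu_jh_Z(u-w_j).$$
Summing over $j$ gives

$$\sum_j\mu_j\,h_Z(u-w_j(u))\le1.\tag{4}$$

The first claim follows because $\mu_j\ge1/\sqrt k$.

Now let $g_j=Ew_j(U)$, which lies in $\mu_jZ$. By (4) and the triangle inequality,
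$$\sum_j\mu_jh_Z(g_j)\le1+2\mu_Jh_Z(g).$$
For $i\le j$ we bound $g_i\cdot g_j$ by $\mu_ih_Z(g_j)$. This yields
$$\Big|\sum_jg_j\Big|^2\le\sum_j\Big(\mu_j+2\sum_{i<j}\mu_i\Big)h_Z(g_j)\le3\big(1+2\mu_Jh_Z(g)\big)\le3\big(1+\mu_Jh_Z(g)\big)^2.$$
**QED**

**Theorem I.** For every design with $k$ rows, every closed symmetric convex context and every integer $J\ge1$, there is a global fit which over $\mathcal N_2$ has overshoot at most $1+2^J/J$ and price at most
$$\Big(2+\frac{4\sqrt k}{J}\Big)^2+\Big(2+\frac{2^J}{J}\Big)^2.$$

---

*proof of Theorem I:* By Lemma I it suffices to treat compact $A$ and obtain the bounds $(1+4\sqrt k/J,\ 2+2^J/J)$ with the stated overshoot. For $y\in R^k$ let $z_0$ be the point of $Z$ nearest to $y$, and put
$$\rho(y)=|y-z_0|,\qquad\lambda(y)=1+\sqrt3\,\mu_J\,\rho(y)/J.$$
We claim that some $z\in\lambda(y)Z$ satisfies

$$|\bar w(u)\cdot y-u\cdot z|\le\big(\sqrt k+\sqrt3\,\rho(y)\big)/J\quad\text{for all }|u|\le1.\tag{5}$$

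As $\bar w$ is odd, the absolute value may be dropped. By the minimax theorem,
$$\min_{z\in\lambda(y)Z}\ \max_{|u|\le1}\ \{\bar w(u)\cdot y-u\cdot z\}=\max_U\ \{E\bar w(U)\cdot y-\lambda(y)h_Z(EU)\},$$
where $U$ ranges over random vectors in the unit ball. With $g=EU$, Lemma II gives
$$E\bar w(U)\cdot z_0\le h_Z(g)+\frac{\sqrt k}J,\qquad E\bar w(U)\cdot(y-z_0)\le\frac{\sqrt3\,\rho(y)}J\big(1+\mu_Jh_Z(g)\big).$$
When these are added, the coefficient of $h_Z(g)$ is exactly $\lambda(y)$. This proves (5).

Let $\hat a(y)$ be the shortest vector of $\lambda(y)A$ for which $z=X\hat a(y)$ satisfies (5). The eligible set is nonempty, compact and convex, and as a function of $y$ it is locally bounded with closed graph. Hence $\hat a$ is Borel.

Since $\rho(Y)\le|N|$, we have $\|\lambda(Y)\|_2\le1+2^J/J$. This gives the overshoot. It also gives the second bound, because $|v\cdot(\hat a-a)|\le(\lambda(Y)+1)h(v)$. For the first bound take $|u|=1$ and write
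$$u\cdot X(\hat a-a)=[\,u\cdot X\hat a-\bar w(u)\cdot Y\,]+\bar w(u)\cdot N-(u-\bar w(u))\cdot Xa.$$
The three terms have root mean square at most $(1+\sqrt3)\sqrt k/J$, $1$ and $\sqrt k/J$ respectively. **QED**

## IV. Lasso Problems on which Every Global Fit Loses; the Sharp Order

The variables of our problem will be lines in a finite space, and the possible data vectors will be indexed by its points. When the true coefficient vector is concentrated on one line, the noise selects a random point of that line. Accuracy in this situation forces the fit to be large at a typical point. The same points can also be produced by pure noise, and then some query exposes the size of the fit.

### A. Removing the Intercept

Let $X$ be a $k\times d$ matrix having a column of length at least $1$, and put
$$L(x)=\min_w\{|w|^2+|x-X^tw|_\infty^2\}.$$
Let $O$ be a linear isometry of $R^k$ onto the vectors of $R^{k+1}$ with zero sum. The *box problem of $X$* has the $k+1$ rows of $OX$ as predictors. Its region $V=[-b,b]^d$ is the smallest centered cube containing them, and $M=b$. Its context is thus $|a|_1\le1$. From now on the true intercept is $0$, and $\hat a$ denotes the slope of a fit.

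**Lemma III.** If a fit for the box problem of $X$ has price $P$ over a noise class, then $E(x\cdot(\hat a-a))^2\le3PL(x)$ for every $x\in R^d$, every $|a|_1\le1$ and every law in the class.

*proof of Lemma III:* By homogeneity assume $L(x)=1/(2k+2)$, and let $w$ attain $L(x)$. The long column gives $b\sqrt{k+1}\ge1$. Also $|X^tw|_\infty\le b|Ow|_1\le b\sqrt{k+1}\,|w|$. Hence
$$|x|_\infty\le b\sqrt{k+1}\,\big(|w|+|x-X^tw|_\infty\big)\le b,$$
so $\pm x\in V$. Adding $1/(k+1)$ to each entry of $\pm Ow$ gives weights admissible in (3). They show that $\mathcal L(\pm x)\le L(x)+1/(k+1)=3L(x)$. Finally, $x\cdot(\hat a-a)$ is half the difference of the errors at $x$ and $-x$. **QED**

Fix $p\ge2$, and write $\hat a(y)$ for the slope fitted to the data $Oy$. Call a family $\zeta_1,\dots,\zeta_q\in R^k$ *admissible* if $q^{-1}\sum_i|u\cdot\zeta_i|^p\le|u|^p$ for all $u$. The noise $\pm O\zeta_i$, with uniformly random sign and index, then lies in $\mathcal N_p$.

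Suppose a fit has price $P$ and overshoot at most $\lambda$ over $\mathcal N_p$. Keeping only the outcomes with positive sign, we find for every admissible family and every $|a|_1\le1$ that

$$\frac1q\sum_i\big(x\cdot(\hat a(Xa+\zeta_i)-a)\big)^2\le6PL(x),\qquad\frac1q\sum_i|\hat a(Xa+\zeta_i)|_1^2\le2\lambda^2.\tag{6}$$

### B. Points, Lines and Flats

For the rest of Section IV, $k$ is large in terms of $p$. We use integers $r,\kappa,n$ with

$$2\le r\le\log k,\qquad\kappa\ge2,\qquad n=4r^2\kappa\le k^{1/3}.\tag{7}$$

For $1\le s\le r$ put
$$j_s=(2s-1)^2,\qquad\beta_s=\prod_{i\le r,\ i\ne s}\frac{j_i}{j_i-j_s},\qquad\gamma_s=(2s-1)|\beta_s|,\qquad\Gamma=\sum_s\gamma_s.$$
By Lagrange interpolation,

$$\sum_s\beta_s\,\pi(j_s)=\pi(0)\quad\text{for every polynomial }\pi\text{ of degree less than }r.\tag{8}$$

Signed weights which annihilate polynomials are a standard source of lower bounds (see [14]). Placing them on perfect squares follows Špalek [13].

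Since $j_i-j_s=4(i-s)(i+s-1)$,
$$\gamma_s=\frac{((2r-1)!!)^2}{4^{r-1}(r-s)!\,(r+s-1)!}.$$
This is proportional to $\binom{2r-1}{r-s}$, and these binomial coefficients sum to $4^{r-1}$. Hence $\Gamma=\prod_{i=1}^{r-1}\frac{2i+1}{2i}$, whose square is at most $\prod_{i=1}^{r-1}\frac{2i+1}{2i-1}=2r-1$. Also $\gamma_s\le\gamma_1\le4/\pi$ by Wallis' product, and $\sum1/j_s\le\pi^2/8$. Therefore

$$\Gamma^2\le2r,\qquad\sum_s\gamma_s/j_s\le2.\tag{9}$$

Choose a prime $q$ with $k^{p/2}\le q\le k^p$, and put $m=2j_r+1$, so that $m\le8r^2\le n$. In $F_q^m$ let $v_i=(1,i,\dots,i^{m-1})$ for $0\le i\le n$. Any $m$ of these vectors are linearly independent. We use the following terms.

- A *point* is an element of $F_q^m$.
- A *line* is a coset of $F_qv_i$ with $1\le i\le n$. There are $d=nq^{m-1}\le q^m$ lines.
- A *transversal* is a coset of $F_qv_0$.
- A *flat of level $s$* is a coset of the span of $j_s$ of the vectors $v_1,\dots,v_n$.

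Each point lies in $\binom n{j_s}$ flats of level $s$. A fraction $j_s/n$ of them contain a given line through the point, and each contains exactly $j_s$ of the $n$ lines through the point. Two flats which meet cannot contain different points of one transversal, since $v_0$ is not a combination of $2j_r$ of the other $v_i$. In particular, no single flat contains two such points.

Let $H$ be the Euclidean space with an orthonormal vector $e_\Phi$ for each flat $\Phi$. For a point or line $o$, define
$$e_s(o)=\binom n{j_s}^{-1/2}\sum_{\Phi\text{ of level }s\text{ containing }o}e_\Phi.$$
Put
$$D=\sqrt{\frac k{16pn}},\qquad f_s=D\sqrt{\frac{n\gamma_s}{j_s}},\qquad b_s=\operatorname{sgn}(\beta_s)\frac{\sqrt{n\gamma_s}}{j_s},$$
so that $f_sb_sj_s/n=D\beta_s$. To a point $\omega$ and a line $\ell$ we attach the vectors
$$\varphi(\omega)=\sum_sf_se_s(\omega),\qquad\theta(\ell)=\sum_sf_se_s(\ell),\qquad\psi(\ell)=\sum_sb_se_s(\ell).$$
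They will become data vectors, columns of the design, and local weights respectively.

**Lemma IV.** Let $\ell,\ell'$ be lines and $\tau$ a transversal.

1. $\psi(\ell)\cdot\theta(\ell)=D$, $\ |\psi(\ell)|^2\le2$ and $|\theta(\ell)|^2=\Gamma D^2$.
2. The $q$ vectors $\varphi(\omega)-\theta(\ell)$, $\omega\in\ell$, are orthogonal with squared lengths at most $k/(8p)$. The same holds for the $q$ vectors $\varphi(\omega)$, $\omega\in\tau$.
3. The vectors $\psi$ of the $nq$ lines meeting $\tau$ have a Gram matrix of norm at most $\Gamma$.
4. $\displaystyle\sum_{\omega\in\tau}\Big|\frac1n\sum_{\ell\ni\omega}\psi(\ell)\cdot\theta(\ell')\Big|\le D\,\Gamma\kappa^{-r}$.

*proof of Lemma IV:* We have $|e_s(\omega)|^2=1$ and $|e_s(\ell)|^2=j_s/n$, and different levels are orthogonal. With (8) and (9) this gives part 1, and also $|\varphi(\omega)|^2\le2nD^2=k/(8p)$.

For $\omega\in\ell$, the vector $\varphi(\omega)-\theta(\ell)$ is the part of $\varphi(\omega)$ on flats which contain $\omega$ but not $\ell$. Such a flat contains no other point of $\ell$. No flat contains two points of $\tau$. This proves part 2.

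The Gram matrix in part 3 has nonnegative entries, and it is block diagonal with one block for each point of $\tau$. Every row sums to $\sum_sb_s^2j_s^2/n=\Gamma$, which bounds the norm.

For part 4, note that $\frac1n\sum_{\ell\ni\omega}e_s(\ell)=(j_s/n)e_s(\omega)$. So the term for $\omega$ is the absolute value of

$$D\sum_s\beta_s\ e_s(\omega)\cdot e_s(\ell').\tag{10}$$

This vanishes unless some flat contains both $\omega$ and $\ell'$, which happens for at most one $\omega\in\tau$. For that point write $\ell'=\omega'+F_qv_i$. Then $\omega-\omega'$ is a combination of at most $j_r$ of $v_1,\dots,v_n$, and this combination is unique.

Let $\nu\ge1$ be the size of the set consisting of $i$ and the support of that combination. A flat through $\omega$ contains $\ell'$ exactly when its directions include this set. Hence
$$e_s(\omega)\cdot e_s(\ell')=\binom{j_s}\nu\Big/\binom n\nu.$$
The right side is a polynomial of degree $\nu$ in $j_s$ which vanishes at $0$. If $\nu<r$, then (10) is zero by (8). If $\nu\ge r$, the ratio is at most $(j_r/n)^\nu\le\kappa^{-r}$, and $\sum|\beta_s|\le\Gamma$ completes the proof. **QED**

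### C. Compression to $k$ Observations

Put $B=\Gamma\sqrt{5n\log k}$. For a linear map $G:H\to R^k$ define
$$\Delta(\ell,\ell')=G\psi(\ell)\cdot G\theta(\ell')-\psi(\ell)\cdot\theta(\ell').$$

**Lemma V.** There is a linear map $G:H\to R^k$ with the following properties.

1. The image of each family in Lemma IV.2 is admissible.
2. $|G\psi(\ell)|\le2$ for every line $\ell$.
3. For every line $\ell'$, every transversal $\tau$ and every set of $n$ lines $\ell$ meeting $\tau$, the sum of $|\Delta(\ell,\ell')|$ over the set is at most $B$.

*proof of Lemma V:* Let $G$ have independent $N(0,1/k)$ entries. We use two standard facts.

First, let $W$ be a $q\times k$ standard Gaussian matrix. The Chevet-Gordon inequality [5] bounds the mean of its norm from $\ell_2$ to $\ell_p$ by $\sqrt k+\sqrt p\,q^{1/p}$. This norm is a 1-Lipschitz function of the entries. By Gaussian concentration it exceeds $2\sqrt k+\sqrt p\,q^{1/p}$ with probability at most $e^{-k/2}$.

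The vectors of a family in Lemma IV.2 are orthogonal, so their images are independent Gaussian vectors. Since $q^{1/p}\ge\sqrt k$, outside that event the images $\zeta_i$ satisfy
$$\Big(\frac1q\sum_i|u\cdot\zeta_i|^p\Big)^{1/p}\le\frac{2+\sqrt p}{\sqrt{8p}}\,|u|\le|u|.$$
There are at most $2q^m=e^{o(k)}$ families. So part 1 holds with probability tending to one.

Second, for fixed $y,z\in H$ and $0<t\le k$,

$$\Pr\Big\{|Gy\cdot Gz-y\cdot z|>4|y||z|\sqrt{t/k}\Big\}\le4e^{-t}.\tag{11}$$

This follows by polarization from $\Pr\{|\chi_k^2-k|>2\sqrt{kt}+2t\}\le2e^{-t}$ [12, Lemma 1]. Take $t=5n\log q$, which is $o(k)$. Then (11) with $y=z=\psi(\ell)$ gives part 2 with probability tending to one.

For part 3 take $y=\theta(\ell')$, and let $z$ be a signed sum of the $n$ vectors $\psi(\ell)$. Lemma IV.3 gives $|z|^2\le n\Gamma$. So the deviation allowed in (11) is at most
$$4\Gamma D\sqrt{nt/k}=\Gamma\sqrt{t/p}\le B.$$
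The number of choices of $\ell'$, $\tau$, the $n$ lines and the signs is at most $q^{2m}(2nq)^n\le q^{4n}$. Hence part 3 fails with probability at most $4q^{-n}$. **QED**

### D. The Lower Bound and the Sharp Order

**Theorem II.** Fix $p\ge2$ and let $k$ be sufficiently large in terms of $p$. Prices and overshoots are taken over $\mathcal N_p$.

(a) For each integer $r$ with $2\le r\le\log k$ there is a box problem, with $k+1$ observations and $d\le k^{8pr^2}$ variables, on which every global fit has price at least
$$\frac{c\,k^{1-1/(2r)}}{p\,r^2}.$$

(b) For each $\lambda$ with $1\le\lambda\le k^{1/4}$ there is a box problem, with $k+1$ observations and $d\le k^{8p\log^2k}$ variables, on which every global fit with overshoot at most $\lambda$ has price at least $ck/(p\log^22\lambda)$.

---

*proof of Theorem II:* In (a) take $\kappa=\lceil k^{1/(2r)}\rceil$. In (b) take $\kappa=2$ and $r=\lceil2\log_2(8\lambda)\rceil$. In both cases (7) holds for large $k$, and $d\le q^m\le k^{8pr^2}$.

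Let $X$ have the columns $G\theta(\ell)$, one for each line. By (7) and (9), $D\ge k^{1/3}/(4\sqrt p)$ and $B\le\sqrt{10}\,k^{1/6}\log k$. So we may assume $D\ge4$ and $B\le D/4$.

Every line meets a transversal, so every $|\Delta(\ell,\ell')|$ is at most $B$. In particular $G\psi(\ell)\cdot G\theta(\ell)\ge3D/4$, and the columns have length at least $1$. Consider a fit of finite price $P$ for the box problem of $X$.

*The queries.* To each line $\ell$ we attach $x(\ell)\in R^d$. In (b) it is $X^tG\psi(\ell)$, whose coordinates are $\psi(\ell)\cdot\theta(\ell')+\Delta(\ell,\ell')$. In (a) we discard the small distortions and set
$$x(\ell)_{\ell'}=\psi(\ell)\cdot\theta(\ell')+\Delta(\ell,\ell')\,1\{|\Delta(\ell,\ell')|>2\}.$$
In both cases the weights $w=G\psi(\ell)$ show that $L(x(\ell))\le8$, and $x(\ell)_\ell\ge3D/4$. Define
$$\bar x(\omega)=\frac1n\sum_{\ell\ni\omega}x(\ell),\qquad\hat a_\omega=\hat a(G\varphi(\omega)),\qquad Q=q^{-m}\sum_\omega\bar x(\omega)\cdot\hat a_\omega.$$

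*Signals force $Q$ to be large.* Let $a$ be the unit coordinate vector of the line $\ell$. Use the admissible family $G(\varphi(\omega)-\theta(\ell))$, $\omega\in\ell$. The resulting data vectors are the $G\varphi(\omega)$, so (6) gives
$$\frac1q\sum_{\omega\in\ell}x(\ell)\cdot\hat a_\omega\ge\frac{3D}4-\sqrt{48P}.$$
Each line has $q$ points and each point lies on $n$ lines. Averaging over the lines therefore yields

$$Q\ge\frac{3D}4-\sqrt{48P}.\tag{12}$$

*Pure noise forces $Q$ to be small: case (a).* Since $e^y\ge ey$, we have $n\ge4r^2k^{1/(2r)}\ge5r\log k$. Hence $B\le\sqrt{10rn\log k}\le2n$.

Fix a line $\ell'$ and a transversal $\tau$. By Lemma V.3, fewer than $n$ of the lines $\ell$ meeting $\tau$ have $|\Delta(\ell,\ell')|>2$, and these values sum to at most $2n$. Also $D\Gamma\le\sqrt k\le\kappa^r$. With Lemma IV.4 we obtain
$$\sum_{\omega\in\tau}|\bar x(\omega)_{\ell'}|\le D\Gamma\kappa^{-r}+2\le3.$$
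So for all signs $\epsilon_\omega$, the query $x=\sum_{\omega\in\tau}\epsilon_\omega\bar x(\omega)$ has $L(x)\le|x|_\infty^2\le9$.

Apply (6) with $a=0$ and the admissible family $G\varphi(\omega)$, $\omega\in\tau$. This gives $q^{-1}\sum_{\omega\in\tau}(x\cdot\hat a_\omega)^2\le54P$. Average over independent random signs and keep only the diagonal terms:
$$\frac1q\sum_{\omega\in\tau}\big(\bar x(\omega)\cdot\hat a_\omega\big)^2\le54P.$$
The transversals partition the points, so $Q\le\sqrt{54P}$. With (12) this gives $P\ge D^2/400$. Part (a) follows because $n\le8r^2k^{1/(2r)}$.

*Case (b).* Here $\Gamma2^{-r}\le2^{-r/2}\le1/(8\lambda)$, and $B/n\le\sqrt{\log k}\le D/(8\lambda)$ for large $k$. By Lemmas IV.4 and V.3,
$$|\bar x(\omega)|_\infty\le D\Gamma2^{-r}+B/n\le D/(4\lambda).$$
The second inequality in (6), used on each transversal with $a=0$, bounds the average of $|\hat a_\omega|_1$ by $\sqrt2\lambda$. Hence $Q\le D/2$, and (12) gives $P\ge D^2/768$. Part (b) follows because $n=8r^2\le C\log^22\lambda$. **QED**

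Taking $r$ fixed in part (a) shows that, for every $\epsilon>0$, polynomially many variables suffice to force a price of $k^{1-\epsilon}$. Letting $r$ grow matches Theorem I.

**Theorem III (The Price of a Global Fit).** Fix $p\ge2$. For $1\le\lambda\le\infty$ let $P_k(\lambda)$ be the supremum, over all designs with $k$ rows and all closed symmetric convex contexts, of the infimum of the price over $\mathcal N_p$ among global fits with overshoot at most $\lambda$. For $k$ sufficiently large in terms of $p$, and for every such $\lambda$,
$$\frac cp\cdot\frac k{\log^2(2\min\{\lambda,k\})}\ \le\ P_k(\lambda)\ \le\ \frac{Ck}{\log^2(2\min\{\lambda,k\})}.$$
The lower bound holds already for box problems with at most $\exp(8p\log^3k)$ variables. In particular the worst case price of unrestricted fits is of exact order $k/\log^2k$.

---

*proof of Theorem III:* For $\lambda<3$ the upper bound is given by constrained least squares (Section II-C). For $\lambda\ge3$ apply Theorem I with $J=\lfloor\log_2\min\{\lambda,\sqrt k\}\rfloor$. The overshoot is at most $\max\{3,2^J\}\le\lambda$, and the price is at most $Ck/J^2$.

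For the lower bound use Theorem II with $k-1$ in place of $k$. Part (b) covers $\lambda\le(k-1)^{1/4}$. For larger $\lambda$ use part (a) with $r=\lfloor\log(k-1)\rfloor$, for which $(k-1)^{1/(2r)}\le e$. **QED**

## V. Sub-Gaussian Noise and the Two Class Problem

No fixed moment bound improves the order in Theorem III. For box problems a bound on the moment generating function does. By Hoeffding's lemma, independent class labels have noise in $\mathcal G$ once it is normalized by the variance bound $1/4$ of [8]. So the next theorem covers class probabilities which are linear on a box.

The fit is a constrained lasso followed by a linear correction, in the manner of the debiased lasso [6], [15]. The correction is chosen by the determinant criterion of Kiefer and Wolfowitz [11], and no condition on the design is needed.

**Theorem IV.**

(a) Every box problem with $k$ observations and $d$ variables has a global fit whose price over $\mathcal G$ is at most $C\sqrt{k\log2d}$.

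(b) For large $k$ there is a box problem, with $k+1$ observations and $d\le k^4$ variables, on which every global fit has price at least $c\sqrt k$, even for standard normal noise.

---

*proof of Theorem IV:* (a) By Lemma I it suffices to find bounds $(\alpha_1,\alpha_2)$ when $A$ is the unit $\ell_1$ ball. Let $z_1,\dots,z_d$ be the columns of $X$. Among nonnegative diagonal matrices of trace one, let $\Lambda$ maximize $\log\det(I+X\Lambda X^t)$. Put $K=(I+X\Lambda X^t)^{-1}$. The first order condition gives
$$|Kz_i|^2\le z_i^tKz_i\le\operatorname{tr}(I-K)\le k\quad\text{for each }i.$$
Let $\tilde a$ minimize $(Y-Xa')^tK(Y-Xa')$ over $|a'|_1\le1$, and set
$$\hat a=\tilde a+\Lambda X^tK(Y-X\tilde a),\qquad\delta=X(\tilde a-a).$$
Optimality of $\tilde a$ gives $\delta^tK\delta\le N^tK\delta\le2\max_i|N\cdot Kz_i|$. By the sub-Gaussian maximal inequality,
$$E\,\delta^tK\delta\le\eta^2,\qquad\text{where }\eta^2=2\sqrt{2k\log2d}.$$
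Since $X(\hat a-a)=K\delta+(I-K)N$, we may take $\alpha_1=1+\eta$.

If $|v|_\infty\le1$, then $|\Lambda^{1/2}v|\le1$. The matrix $K^{1/2}X\Lambda^{1/2}$ has norm at most $1$, so $u=K^{1/2}X\Lambda v$ has length at most $1$. As
$$v\cdot(\hat a-a)=v\cdot(\tilde a-a)+u\cdot K^{1/2}(N-\delta),$$
we may take $\alpha_2=3+\eta$. Lemma I now gives (a).

(b) Put $\rho=\sqrt{\log k}$ and $m=\lfloor\sqrt k/\log k\rfloor$. Take $m$ blocks of $k^3$ variables. Let column $i$ of $X$ be $\rho mg_i$, where the unit vectors $g_i$ have independent random entries $\pm k^{-1/2}$. For a set $T$ containing one variable from each block, put
$$a_T=1_T/m,\qquad x_T=\rho\sqrt m\,1_T,\qquad w_T=m^{-1/2}\sum_{i\in T}g_i.$$
Then $E|w_T|^2=1$. Coordinate $i$ of $X^tw_T-x_T$ is $\rho\sqrt m\sum_{i'\in T,\,i'\ne i}g_i\cdot g_{i'}$, which is sub-Gaussian with variance parameter at most $\rho^2m^2/k$. Hence
$$E\,L(x_T)\le1+C\rho^2m^2k^{-1}\log2d,$$
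and this is bounded by an absolute constant $C_1$. Fix the $g_i$ so that the average of $L(x_T)$ over $T$ is at most $C_1$, and take the box problem of $X$.

Since $\rho^2m\ge\sqrt k/2$, we may suppose that the price satisfies $3C_1P\le\rho^2m/4$. As $x_T\cdot a_T=\rho\sqrt m$, Lemma III shows that the average over $T$ of $E_{a_T}\sum_{i\in T}\hat a_i$ is at least $1/2$. So there are a block, and a choice $T'$ of one variable from each other block, for which $E_{a_{T'\cup\{i\}}}\hat a_i$ averages at least $1/(2m)$ over the variables $i$ of that block.

Put $a'=1_{T'}/m$. The means of the data under $a'$ and $a_{T'\cup\{i\}}$ are at distance $\rho$. The Cauchy-Schwarz inequality for the likelihood ratio gives
$$\big(E_{a_{T'\cup\{i\}}}\hat a_i\big)^2\le e^{\rho^2}E_{a'}\hat a_i^2=k\,E_{a'}\hat a_i^2.$$
Summing over the block, on which $a'$ vanishes, we get $E_{a'}|\hat a-a'|^2\ge k^2/(4m^2)\ge k/4$. On the other hand, every sign vector $x$ has $L(x)\le1$. Averaging Lemma III over sign vectors gives $E_{a'}|\hat a-a'|^2\le3P$. Thus $P\ge k/12$, and (b) holds in this case too. **QED**

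## VI. Remarks on Independent Noise, Dimension and Computation

The noise laws in Theorem II have dependent coordinates. They are allowed by the theorems of [8], but we have not determined the price for independent noises with only a variance bound.

The order $k/\log^2k$ is reached with $\exp(O(\log^3k))$ variables. For box problems with polynomially many variables we prove only the lower bound $k^{1-\epsilon}$ under moment assumptions. Under sub-Gaussian noise a factor $\sqrt{\log k}$ remains between the two parts of Theorem IV in polynomial dimension.

The fit of Theorem I is defined by the infinitely many inequalities (5), and we do not claim that it can be computed efficiently. The fit of Theorem IV requires only two finite convex programs, one of which does not involve the responses.
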